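\documentclass[a4paper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,bm,natbib,parskip}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\numberwithin{equation}{section}
\newcommand{\avg}{\frac1N\sum_{i=1}^N}
\newcommand{\expit}{\mathrm{expit}}

\title{\Large\bf A short proof of asymptotic normality for weighting estimators with interfering units and an estimated cluster-propensity score}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under partial interference, average potential outcomes for a counterfactual treatment allocation program can be estimated by weighting each cluster by the inverse of its propensity score. Papadogeorgou, Mealli and Zigler gave the normal limit of this estimator when the propensity score is fitted in a correctly specified parametric model. Results of this type are usually derived from stacked estimating equations, which requires integrable bounds on derivatives of the inverse weights near the true parameter. We give a short direct proof that needs no such bounds. One inequality for the exponential function shows that the errors made in linearizing the fitted weights, added over the whole sample, are bounded in probability. The theorem then follows from the law of large numbers and the central limit theorem. The same argument covers direct, indirect and population-level effects. Finally, an example shows that the usual integrable bounds can fail under the hypotheses of the theorem, so the proof also closes a gap in the original one.
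\end{abstract}

\section{Introduction}

When units interfere only within clusters, the clusters can serve as the independent observations of a study \citep{Sobel2006,Hudgens2008}. For observational data of this kind, \cite{Tchetgen2012} proposed weighting by the inverse probability of the cluster's treatment vector. \cite{PMZ}, henceforth PMZ, extended the method to counterfactual allocation programs that depend on covariates, and \cite{Barkley2017} studied related estimands. The main theorem of PMZ, their Theorem 2, gives the limiting normal distribution of the estimator when the cluster-propensity score is estimated. That theorem is the subject of this paper.

PMZ stack the estimating equations for the propensity score and for the average potential outcomes. They argue consistency separately, check the conditions of Theorem 5.41 of \cite{Vaart1998}, which involves six families of second derivatives, and extract the variance from a partitioned sandwich matrix. Stacked equations are also used by \cite{Perez2014}, \cite{Liu2016} and \cite{Barkley2017}. The most direct derivations that we know of are the two-step expansion of \citet[\S6]{Newey1994} and the mean value arguments of \cite{Lok2021} and, for clustered data, \cite{Lok2026}. These rely on regularity conditions that control the inverse weights throughout a fixed neighborhood of the true parameter. For independent units, \citet[Assumption 3(ii)]{Ma2019} state such a condition explicitly and verify it for logistic models whose covariates have an exponential moment, while \cite{Su2023} obtain finite sample expansions for logistic models with sub-Gaussian covariates. PMZ, in contrast, assume positivity only at the true parameter. Under their hypotheses the inverse weights can have infinite mean at every other parameter value.

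We avoid this difficulty by never taking an expectation of a weight away from the true parameter. The ratio of a fitted weight to the true weight is the exponential of a log-likelihood ratio. With $N$ clusters the parameter error is of order $N^{-1/2}$, so the second-order terms of these $N$ ratios have a \textit{sum} of order one. A sum of non-negative terms bounds each of them, and hence the same quantity controls every exponent. This observation replaces the consistency argument, the domination conditions and the appeal to M-estimation theory. The only outside results used are Taylor's theorem, the law of large numbers, the central limit theorem and Slutsky's lemma.

The other ingredients are classical, although we prove them for completeness. The unbiasedness calculation is that of \cite{Tchetgen2012} and PMZ, and the expansion of the likelihood estimator goes back to \cite{Cramer1946}. That the limiting variance is a residual variance after projection on the score is well known \citep{Pierce1982,Rotnitzky1995,Henmi2004,Lok2021}. Summing second-order terms of likelihood ratios over the sample is familiar from Le Cam's theory of local asymptotic normality \citep[Chapter 7]{Vaart1998}. Our contribution is its use in the bound (\ref{eq:key}) on the fitted weights.

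In \S\ref{sec:estimands} we recall the estimands. The estimators and their asymptotic distributions are stated in \S\ref{sec:results}, and \S\ref{sec:example} contains the example. We close with a discussion in \S\ref{sec:discussion}. All proofs are in the appendices.

\section{Estimands under partial interference}
\label{sec:estimands}

Cluster $i\in\{1,\dots,N\}$ has $n_i$ units, covariates $\bm L_i$ (which include $n_i$), and treatment vector $\bm A_i\in\mathcal A(n_i)=\{0,1\}^{n_i}$. Its unit $j$ has a potential outcome $Y_{ij}(\bm s)$ for each $\bm s\in\mathcal A(n_i)$, and $Y_{ij}=Y_{ij}(\bm A_i)$ is observed. Write $\bm Y_i(\cdot)$ for all potential outcomes of the cluster. The triples $(\bm Y_i(\cdot),\bm A_i,\bm L_i)$ are independent and identically distributed.

Let $P_{\alpha,L}$ be a fixed counterfactual allocation program, that is, a conditional distribution of the treatment vector given the covariates, indexed by $\alpha$. For $a\in\{0,1\}$ put
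\begin{equation}
H_i(\bm s;a,\alpha)=\frac1{n_i}\sum_{j=1}^{n_i}
P_{\alpha,L}(\bm A_{i,-j}=\bm s_{-j}\mid A_{ij}=a,\bm L_i)\,I(s_j=a)\,Y_{ij}(\bm s),
\label{eq:H}
\end{equation}
where the subscript $-j$ deletes coordinate $j$. The group and super-population average potential outcomes of PMZ are
\[
\overline Y_i^L(a;\alpha)=\sum_{\bm s\in\mathcal A(n_i)}H_i(\bm s;a,\alpha),
\qquad
\mu_0(a,\alpha)=E\big[\overline Y_i^L(a;\alpha)\big].
\]
For a population-level program, $\alpha$ is replaced by a distribution $F_\alpha$, and the probability in (\ref{eq:H}) by its integral with respect to $F_\alpha$.

Fix any finite list of targets $(a,\alpha)$ or $(a,F_\alpha)$, and stack the corresponding quantities into vectors $H_i(\bm s)$ and $\bm\mu_0$. Theorems 1 and 2 of PMZ concern the list $(0,\alpha),(1,\alpha)$.

\section{Estimators and their limiting distributions}
\label{sec:results}

Let $f(\bm s\mid\bm L_i)=P(\bm A_i=\bm s\mid\bm L_i)$ be the cluster-propensity score. The following assumptions are those of PMZ.

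\begin{assumption}[Positivity]\label{ass:pos}
With probability 1, $f(\bm s\mid\bm L_i)>0$ for all $\bm s\in\mathcal A(n_i)$, and $f(\bm A_i\mid\bm L_i)>\rho$ for a constant $\rho>0$.
\end{assumption}

\begin{assumption}[Ignorability]\label{ass:ign}
Given $\bm L_i$, the treatment $\bm A_i$ is independent of $\bm Y_i(\cdot)$.
\end{assumption}

\begin{assumption}[Bounded outcome]\label{ass:bdd}
With probability 1, $|Y_{ij}|<M$ for a constant $M$.
\end{assumption}

\subsection{Asymptotic result for known propensity score}

When $f$ is known, the group-level estimator is $Z_i=H_i(\bm A_i)/f(\bm A_i\mid\bm L_i)$, and $\bm\mu_0$ is estimated by the average of the $Z_i$. Let $V=E[(Z_i-\bm\mu_0)(Z_i-\bm\mu_0)^T]$.

\begin{theorem}[PMZ, Theorem 1]\label{thm:known}
Under Assumptions \ref{ass:pos}--\ref{ass:bdd}, $Z_i$ is bounded and has mean $\bm\mu_0$. The average of the $Z_i$ is consistent for $\bm\mu_0$, and $N^{-1/2}\sum_{i=1}^N(Z_i-\bm\mu_0)\overset d\to N(0,V)$.
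\end{theorem}

\subsection{Asymptotic result for estimated propensity score}

Let $f(\bm s\mid\bm l;\gamma)$ be a parametric family of propensity scores that equals $f$ at $\gamma=\gamma_0$. Write $\ell_i(\gamma)=\log f(\bm A_i\mid\bm L_i;\gamma)$, with gradient $\dot\ell_i$ and Hessian $\ddot\ell_i$, and set
\[
S_i=\dot\ell_i(\gamma_0),\qquad B=E[S_iS_i^T],\qquad C=E[Z_iS_i^T].
\]
We use $\|\cdot\|$ for the Euclidean norm and the associated operator norm. The estimator is
\[
\widehat Y_N=\avg\frac{H_i(\bm A_i)}{f(\bm A_i\mid\bm L_i;\widehat\gamma)},
\]
where $\widehat\gamma$ is a consistent root of the score equation. That is, $\widehat\gamma\overset p\to\gamma_0$, and $\sum_i\dot\ell_i(\widehat\gamma)=0$ with probability tending to 1. PMZ require consistency in their statement and specify the score equation in the proof of their Lemma 2. Consistency alone would not determine the limit (see \S\ref{sec:example}).

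\begin{theorem}[PMZ, Theorem 2]\label{thm:main}
Suppose that Assumptions \ref{ass:pos}--\ref{ass:bdd} hold, and that
\begin{enumerate}
\item $\gamma_0$ is an interior point of a Euclidean parameter set;
\item for every $(\bm s,\bm l)$, the score $\partial\log f(\bm s\mid\bm l;\gamma)/\partial\gamma$ is twice continuously differentiable in $\gamma$;
\item $E\|S_i\|^2<\infty$;
\item $E[\ddot\ell_i(\gamma_0)]$ exists and is non-singular;
\item on a neighborhood of $\gamma_0$, the second partial derivatives of $\dot\ell_i$ are dominated by a fixed integrable function of $(\bm L_i,\bm A_i)$.
\end{enumerate}
Then $E[S_i]=0$, $B$ is non-singular, and
\begin{equation}
\sqrt N\big(\widehat Y_N-\bm\mu_0\big)
=\frac1{\sqrt N}\sum_{i=1}^N\big(Z_i-\bm\mu_0-CB^{-1}S_i\big)+o_p(1)
\ \overset d\to\ N(0,W),
\label{eq:main}
\end{equation}
where $W=V-CB^{-1}C^T$.
\end{theorem}

PMZ write the covariance as
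\begin{equation}
V+A_{21}B_{11}^{-1}A_{21}^T+A_{21}B_{11}^{-1}B_{12}+\big(A_{21}B_{11}^{-1}B_{12}\big)^T.
\label{eq:PMZ}
\end{equation}
Here $B_{11}=B$ and $B_{12}=E[S_i(Z_i-\bm\mu_0)^T]=C^T$, while $A_{21}$ is the mean of the derivative of $H_i(\bm A_i)e^{-\ell_i(\gamma)}$ at $\gamma_0$. This derivative is $-Z_iS_i^T$, so $A_{21}=-C$ and (\ref{eq:PMZ}) equals $W$.

\subsection{Indirect effects, population-level estimands and unbounded weights}

Since the list of targets is arbitrary, the other estimands need no further argument. The list $(0,F_\alpha^1),(0,F_\alpha^2)$ gives the population-level indirect effect, whether or not the two distributions are discrete. The list $(0,\alpha_1),(0,\alpha_2)$ gives Theorem 3 of PMZ, with one correction. The matrix called $D_{22}$ there must be $V$, the covariance of the group-level estimators, and not the covariance of the group average potential outcomes (see \S\ref{sec:example}).

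Assumption \ref{ass:pos} forces $2^{n_i}\rho<1$, and so bounds the cluster sizes. The proof needs much less.

\begin{proposition}\label{prop:L2}
Theorem \ref{thm:main} remains true if the bound $f(\bm A_i\mid\bm L_i)>\rho$ and Assumption \ref{ass:bdd} are replaced by $E\|Z_i\|^2<\infty$.
\end{proposition}

\section{An example with non-integrable weights}
\label{sec:example}

Take clusters of one unit, with both potential outcomes equal to 1 and a standard lognormal covariate $L_i$. Let $P(A_i=1\mid L_i;\gamma)=\expit(\gamma L_i)$ and $\gamma_0=0$. The true propensity score is $1/2$, so Assumptions \ref{ass:pos}--\ref{ass:bdd} hold. We have $\dot\ell_i(\gamma)=L_i\{A_i-\expit(\gamma L_i)\}$ and $\ddot\ell_i(0)=-L_i^2/4$, and the third derivative of $\ell_i$ is at most $L_i^3$ in absolute value. All moments of $L_i$ are finite, so conditions 1--5 hold. The average score is continuous and strictly decreasing, and at each $\gamma\ne0$ its limit has the sign of $-\gamma$. Hence it has a consistent root.

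For the targets $(0,\alpha),(1,\alpha)$, the summand of the estimator at parameter $\gamma$ is
\[
\Big((1-A_i)(1+e^{\gamma L_i}),\ A_i(1+e^{-\gamma L_i})\Big)^T.
\]
Since $E[e^{tL_i}]=\infty$ for all $t>0$, neither this vector nor any of its derivatives in $\gamma$ is integrable at any $\gamma\neq0$. Thus the stacked estimating function satisfies neither the domination condition of Theorem 5.41 of \cite{Vaart1998} nor the Lipschitz condition of his Theorem 5.21. In particular, claim (iv) in the proof of Theorem 2 of PMZ does not follow from the hypotheses. The argument for it uses the positivity bound at $\gamma\neq\gamma_0$, and bounds a random variable by a maximum of expectations.

The theorem itself does apply. We have $B=e^2/4$ and $C=\frac12e^{1/2}(-1,1)^T$, so
\[
V=\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad W=(1-e^{-1})V.
\]
These values also justify two remarks in \S\ref{sec:results}. The consistent choice $\widehat\gamma\equiv\gamma_0$ gives the covariance $V\ne W$, so the score equation cannot be omitted. Moreover, $\overline Y_i^L(a;\alpha)\equiv1$, so putting its covariance in place of $V$ in (\ref{eq:PMZ}) would give the negative variance $-e^{-1}$.

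\section{Discussion}
\label{sec:discussion}

The proof separates the roles of the assumptions. The causal structure enters only through the identity $E[Z_i]=\bm\mu_0$. The bound on the fitted weights concerns only the treatment model, and involves neither the outcomes nor the allocation program. This is why one argument serves for all the estimands.

The scope is otherwise that of PMZ. The propensity score model is correctly specified and of fixed dimension, and the allocation program is held fixed. If the estimand were defined through an unknown program that is itself estimated, the additional sampling error would have to be accounted for.

\section*{Appendices}
\appendix

\section{Proofs of asymptotic normality}

\subsection{Known propensity score}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:known}}]
The probabilities in (\ref{eq:H}) lie in $[0,1]$, so each coordinate of $Z_i$ is at most $M/\rho$ in absolute value. By ignorability and positivity,
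\begin{equation}
E[Z_i\mid\bm L_i,\bm Y_i(\cdot)]
=\sum_{\bm s\in\mathcal A(n_i)}f(\bm s\mid\bm L_i)\frac{H_i(\bm s)}{f(\bm s\mid\bm L_i)}
=\sum_{\bm s\in\mathcal A(n_i)}H_i(\bm s).
\label{eq:unbiased}
\end{equation}
Hence $E[Z_i]=\bm\mu_0$. Apply the law of large numbers and the central limit theorem.
\end{proof}

\subsection{Estimated propensity score}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
Put $h=\widehat\gamma-\gamma_0$. By conditions 1, 2 and 5, there are a ball $U$ centered at $\gamma_0$, of radius at most 1, and an integrable $K_i=K(\bm L_i,\bm A_i)$ such that
\begin{equation}
\|\ddot\ell_i(\gamma)-\ddot\ell_i(\gamma_0)\|\le K_i\|\gamma-\gamma_0\|\qquad\text{for all }\gamma\in U.
\label{eq:lip}
\end{equation}
We work on the event that $\widehat\gamma$ lies in $U$ and solves the score equation, whose probability tends to 1.

\textit{Step 1: the parameter.}
Differentiating the finite sum $\sum_{\bm s}f(\bm s\mid\bm L_i;\gamma)=1$ once and twice at $\gamma_0$ gives $E[S_i\mid\bm L_i]=0$ and $E[\ddot\ell_i(\gamma_0)+S_iS_i^T\mid\bm L_i]=0$. By conditions 3 and 4, $E[S_i]=0$ and $B=-E[\ddot\ell_i(\gamma_0)]$ is non-singular. The score equation reads
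\[
\avg S_i=J_Nh,\qquad J_N=-\avg\int_0^1\ddot\ell_i(\gamma_0+th)\,\mathrm dt .
\]
By (\ref{eq:lip}), $J_N$ is within $\|h\|N^{-1}\sum_iK_i=o_p(1)$ of $-N^{-1}\sum_i\ddot\ell_i(\gamma_0)$, so $J_N\overset p\to B$. Since $N^{-1/2}\sum_iS_i=O_p(1)$,
\begin{equation}
\sqrt N\,h=B^{-1}\frac1{\sqrt N}\sum_{i=1}^NS_i+o_p(1)=O_p(1).
\label{eq:mle}
\end{equation}

\textit{Step 2: the weights.}
Write $\ell_i(\gamma_0)-\ell_i(\widehat\gamma)=u_i+v_i$ with $u_i=-S_i^Th$, so that $\widehat Y_N=N^{-1}\sum_iZ_ie^{u_i+v_i}$. Taylor's theorem and (\ref{eq:lip}) give $|v_i|\le\|h\|^2(\|\ddot\ell_i(\gamma_0)\|+K_i)$. By (\ref{eq:mle}) and the law of large numbers,
\[
T_N:=\sum_{i=1}^N\big(u_i^2+|v_i|\big)
\le N\|h\|^2\cdot\avg\big(\|S_i\|^2+\|\ddot\ell_i(\gamma_0)\|+K_i\big)=O_p(1).
\]
For all real $u$ and $v$,
\[
|e^{u+v}-1-u|\le|e^u-1-u|+|e^{u+v}-e^u|\le\big(u^2+|v|\big)e^{|u|+|v|}.
\]
Also $|u_i|+|v_i|\le1+u_i^2+|v_i|\le1+T_N$ for every $i$. Summing over the clusters,
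\begin{equation}
R_N:=\sum_{i=1}^N\big|e^{u_i+v_i}-1-u_i\big|\le T_N\,e^{1+T_N}=O_p(1).
\label{eq:key}
\end{equation}

\textit{Step 3: the estimator.}
Replacing $e^{u_i+v_i}$ by $1+u_i$ in $\widehat Y_N$ gives
\begin{equation}
\widehat Y_N=\avg Z_i-\bigg(\avg Z_iS_i^T\bigg)h+r_N,
\qquad\|r_N\|\le\frac{R_N}N\max_{i\le N}\|Z_i\|.
\label{eq:expansion}
\end{equation}
Since $Z_i$ is bounded, $r_N=O_p(1/N)$, and the matrix in parentheses converges to $C$ by the law of large numbers. Substituting (\ref{eq:mle}) gives the equality in (\ref{eq:main}). The summands there are independent and identically distributed, with mean 0 and covariance
\[
V-2CB^{-1}C^T+CB^{-1}BB^{-1}C^T=W.
\]
The central limit theorem and Slutsky's lemma complete the proof.
\end{proof}

\section{Unbounded weights and outcomes}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:L2}}]
Identity (\ref{eq:unbiased}) and Steps 1 and 2 do not use $\rho$ or $M$. In Step 3, $V$ is finite, and $Z_iS_i^T$ is integrable by the Cauchy--Schwarz inequality. For each $\epsilon>0$, the union bound and dominated convergence give the standard estimate
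\[
P\Big(\max_{i\le N}\|Z_i\|>\epsilon\sqrt N\Big)
\le\epsilon^{-2}E\Big[\|Z_1\|^2\,I\big(\|Z_1\|>\epsilon\sqrt N\big)\Big]\to0.
\]
Thus $r_N=o_p(N^{-1/2})$ in (\ref{eq:expansion}), and the rest of Step 3 is unchanged.
\end{proof}

\end{document}
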